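# Kernel-based covariate functional balancing without overlap

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The kernel balancing weights of Wong & Chan (2018) minimize a largest eigenvalue, and their theory assumes that every individual could have been treated. We ask what the minimized eigenvalue measures, and what the weights estimate, when this assumption fails. The eigenvalue converges to the probability of the region in which nobody is treated, its eigenfunction locates that region, and the weighting estimator converges to the identified part of the mean. This yields estimates of the sharp bounds on the mean, and a confidence interval that is valid for every propensity score. When eligibility is set by unknown thresholds, in any fixed dimension, the bounds are estimated as efficiently as if the thresholds were known.

*Some key words:* Eigenvalue optimization; Partial identification; Positivity; Reproducing-kernel Hilbert space; Sobolev space.

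## 1. INTRODUCTION

Adjustment for confounding requires overlap between the treated and the whole population. Contraindications and eligibility rules can remove it on a region that the analyst does not know. The usual responses are to change the target population using an estimated propensity score (Crump et al., 2009; Li et al., 2018), or to extrapolate under a specified smoothness bound (Armstrong & Kolesár, 2021). A third is to report worst-case bounds (Manski, 1990). The sharp bounds are hard to estimate, because they depend on the set where the propensity score is exactly zero.

Kernel balancing methods dispense with a propensity model. Most minimize the largest imbalance over the unit ball of a reproducing-kernel Hilbert space (Kallus, 2020; Hirshberg et al., arXiv:1901.10296). Wong & Chan (2018) instead normalize the test functions by their empirical norm, which turns the criterion into an eigenvalue. They introduce the normalization to fix the scale of the problem. To our knowledge, the optimal eigenvalue has not been given a statistical meaning.

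We show that it estimates the probability of non-overlap, and that the normalization makes the weights discard the individuals who could not have been treated. The optimization therefore supplies both sharp bounds. For one choice of tuning parameters, the resulting interval is valid whatever the propensity score, and converges to the sharp bounds under a topological condition. Under overlap it reduces to the efficient Wald interval, and under threshold eligibility rules the estimated bounds have oracle efficiency. None of these results requires smoothness of the propensity score. We also determine, apart from its two endpoints, the range of tuning exponents for which the eigenvalue is root-$N$ consistent.

## 2. COVARIATE FUNCTIONAL BALANCING WITHOUT OVERLAP

### 2·1. Preliminaries

We observe $N$ independent copies of $(T,Y,X)$, where $Y=TY(1)+(1-T)Y(0)$ and the binary treatment $T$ is independent of the potential outcomes given $X\in\mathcal X$. Put $\pi(x)=\mathrm{pr}(T=1\mid X=x)$, and let $m(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $Y(1)$. Throughout, $\sigma^2$ is bounded and $\mathrm{pr}(T=1)>0$. We study $E\{Y(1)\}$ and return to treatment effects in Remark 2. Define

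$$
D=\{x:\pi(x)=0\},\qquad G=\mathcal X\setminus D,\qquad \theta=\mathrm{pr}(X\in D),\qquad \mu=E\{Y(1)1_G(X)\}.
$$

If $0\le Y(1)\le 1$, the sharp bounds on $E\{Y(1)\}$ are $\mu$ and $\mu+\theta$. When $D$ is open, requiring $m$ to lie in a Sobolev space, with no bound on its norm, does not narrow them.

Write $P_N$ for the sample average, $\|u\|_N^2=P_Nu^2$, $\theta_N=P_N1_D$ and $z_\pm=\max(\pm z,0)$. Let $\mathcal H$ be a reproducing-kernel Hilbert space with kernel $K$ and Gram matrix $M\neq0$. For weights $w_i$ on the treated, put

$$
\Lambda_N(w)=\max_{u\in\mathcal H,\ \|u\|_N=1}\Big([P_N\{(1-Tw)u\}]^2-\lambda_1\|u\|_{\mathcal H}^2\Big),\qquad V_N(w)=P_N(Tw^2). \tag{1}
$$

The maximum is attained in the span of the $K(X_i,\cdot)$, and is the largest eigenvalue in equation (8) of Wong & Chan (2018). For $\lambda_1,\lambda_2>0$, let $\hat w$ solve the strictly convex problem

$$
\min_{\omega\le w\le\Omega}\{\Lambda_N(w)+\lambda_2V_N(w)\}. \tag{2}
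$$

Here $\omega\in(0,1]$ is fixed, while $\Omega\ge1$ is infinite or tends to infinity with $N$. The two versions of Wong & Chan have $\omega=1$, with $\Omega=\infty$ or $\Omega\asymp N^{1/3}$. We study

$$
\hat\mu=P_N(T\hat wY),\qquad \hat\theta=\Lambda_N(\hat w).
$$

### 2·2. Finite-sample representation

Let $\hat u$ attain the maximum in (1) at $w=\hat w$. Rescale it by setting $\hat v=\hat\theta\hat u/P_N\{(1-T\hat w)\hat u\}$ if $\hat\theta>0$, and put $\hat v=0$ otherwise. All proofs are in the Supplementary Material.

**PROPOSITION 1.** *For every data set, $\|\hat v\|_N^2\le\hat\theta_+$ and*

$$
|P_N(T\hat wu)-P_N\{(1-\hat v)u\}|\le\lambda_1^{1/2}\|u\|_{\mathcal H}\qquad(u\in\mathcal H). \tag{3}
$$

*If $\hat\theta>0$ and $\rho=\lambda_1/\hat\theta$, then*

$$
P_N\{(1-T\hat w-\hat v)u\}=\rho\langle\hat v,u\rangle_{\mathcal H}\quad(u\in\mathcal H),\qquad \hat\theta=\|\hat v\|_N^2+\rho\|\hat v\|_{\mathcal H}^2, \tag{4}
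$$

*and, for some $\nu\in(0,\lambda_2]$, each $\hat w_i$ is the point of $[\omega,\Omega]$ nearest to $\hat v(X_i)/\nu$.*

Thus the treated are always balanced against the sample reweighted by $1-\hat v$, and $\hat v$ records who has been left out.

A population calculation suggests what to expect. With $\lambda_1=0$, the objective becomes $E(1-\pi w)^2+\lambda_2E(\pi w^2)$. Its unconstrained minimum is $E\{\lambda_2/(\pi+\lambda_2)\}$, which tends to $\theta$ as $\lambda_2\to0$. The unit-ball criterion behaves differently. If $K>0$ and $\theta>0$, the function $t\mapsto\|E[\{t1_G(X)-1\}K(X,\cdot)]\|_{\mathcal H}^2$ has negative derivative at $t=1$, so that criterion prefers to place extra mass on $G$.

### 2·3. Construction of the bounds

For outcomes in $[0,1]$, inequality (3) suggests the estimated bounds

$$
\hat L=\hat\mu-P_N\hat v_-,\qquad \hat U=\hat\mu+P_N\hat v_+ .
$$

To obtain a standard error, put $p_i=T_i\hat w_i^2/\sum_jT_j\hat w_j^2$ and $\kappa=(\sum_ip_i^2)^{1/2}$. Let $\hat m$ minimize $\sum_ip_i\{Y_i-f(X_i)\}^2+\kappa\|f\|_{\mathcal H}^2$ over $f\in\mathcal H$, and let $\hat s^2=N^{-1}P_N\{T\hat w^2(Y-\hat m)^2\}$. With $z$ the upper $\alpha/2$ standard normal quantile, the proposed interval is

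$$
I_N=[\hat L-z\hat s,\ \hat U+z\hat s].
$$

The closest earlier work is that of Susmann et al. (arXiv:2509.20206). They estimate smooth outer approximations to the bounds at the root-$N$ rate, using estimates of $\pi$ and $m$, and accept a gap that does not vanish. They note that the unsmoothed bounds could be treated under a margin condition and a uniform convergence rate for the estimate of $\pi$. Khan et al. (2024) consider such bounds when the assignment policy is known. The bounds of Lee & Weidner (arXiv:2111.05243) are valid for every propensity score, but the theory is for discrete covariates and sharpness depends on a reference score being correct.

Armstrong & Kolesár (2021) and Ma et al. (arXiv:2511.22003) require a Lipschitz constant. Mou et al. (arXiv:2301.06240) and the preprint arXiv:2612.45279 study the risk of extrapolation, the latter also for unknown rectangular overlap regions. Oberst et al. (2020) estimate the overlap region by Boolean rules. The connection between empirically normalized criteria and ridge regression, seen in (4), is familiar from Harchaoui et al. (2007) and Dikkala et al. (2020).

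### 2·4. Theoretical properties

*Assumption 1.* The space $\mathcal X$ is compact and metric, $K$ is continuous, and $\mathcal H$ is dense in $C(\mathcal X)$.

*Assumption 2.* The set $D$ differs from an open set by a set of probability zero.

Assumption 1 holds for Gaussian and Sobolev kernels on a cube. Assumption 2 holds if $\theta=0$, or if the boundary of $D$ has probability zero. It allows $\pi$ to approach zero on $G$ in any manner.

Let $\mathrm{df}_N=\mathrm{tr}\{M(M+N\lambda_1I)^{-1}\}$. By Lemma S1, $\mathrm{df}_N=o_p(N)$ whenever $\liminf N\lambda_1>0$. The next theorem therefore includes the rates $\lambda_1\asymp\lambda_2\asymp N^{-1}$ of Wong & Chan.

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold and $m$ is continuous. If $\lambda_1,\lambda_2\to0$, $\mathrm{df}_N=o_p(N)$ and $\liminf N\lambda_2>0$, then, in probability,*

$$
\hat\theta\to\theta,\qquad\|\hat v-1_D\|_N\to0,\qquad\hat\mu\to\mu,\qquad(\hat L,\hat U)\to(\mu,\mu+\theta).
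$$

Coverage does not need Assumption 2. For constants $B,c>0$, let $\mathcal P$ contain all distributions with $0\le Y(1)\le1$, $\|m\|_{\mathcal H}\le B$, $\sigma^2\ge c$ and $\mathrm{pr}(T=1)\ge c$. The propensity score and covariate distribution are otherwise arbitrary, and the procedure uses neither $B$ nor $c$.

**THEOREM 2.** *Suppose that Assumption 1 holds, $N\lambda_1\to0$ and $\Omega=o(N^{1/2})$. Then $[\hat\mu-P_N\{(1-\hat v)m\}]/\hat s$ converges to the standard normal distribution uniformly over $\mathcal P$, and*

$$
\liminf_{N\to\infty}\ \inf_{\mathcal P}\ \mathrm{pr}(P_Nm\in I_N)\ge1-\alpha .
$$

The target $P_Nm$ is the conditional average also used by Armstrong & Kolesár and by Lee & Weidner. By Hoeffding's inequality, extending each end of $I_N$ by $\{\log(2/\alpha')/(2N)\}^{1/2}$ covers $E\{Y(1)\}$ with asymptotic probability at least $1-\alpha-\alpha'$.

### 2·5. Efficient estimation of the bounds

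From now on, $\mathcal X=[0,1]^d$ and $\mathcal H$ is the tensor product of Sobolev spaces of integer order $\ell\ge1$, normed as in Wong & Chan (2018). Their condition $d<2\ell$ is not needed.

*Assumption 3.* For some $c>0$, we have $\pi\ge c$ and $\omega\pi\le1-c$ on $G$.

*Assumption 4.* The density of $X$ is bounded away from zero and infinity. Up to a null set, $D$ is a union, possibly empty, of cells of a finite rectangular grid.

Assumption 4 covers every finite Boolean combination of thresholds on single covariates. The thresholds, their number and the covariates involved are all unknown. The difficulty of approximating $D$ is measured by

$$
A(\lambda)=\min\big[E\{v(X)-1_D(X)\}^2+\lambda\|v\|_{\mathcal H}^2\big],
$$

where the minimum is over $v\in\mathcal H$ such that $v(X)1_G(X)=0$ almost surely.

**THEOREM 3.** *Suppose that Assumption 3 holds and that $\lambda_1$, $\lambda_2$ and $A(\lambda_1)$ tend to zero. Put $\Delta_N=A(\lambda_1)+\lambda_1+\lambda_2+\mathrm{df}_N/N$. For every $g\in\mathcal H$,*

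$$
|\hat\theta-\theta_N|+\|\hat v-1_D\|_N^2+P_N\hat v_-+|P_N\{(\hat v-1_D)g\}|=O_p(\Delta_N).
$$

*If Assumption 4 also holds, then $\mathrm{df}_N/N$ can be replaced by $N^{-2\beta}/\lambda_1$, for any $\beta\in(0,\ell)$.*

The bias terms thus obey the same bound as the square of the error in $\hat v$. Even so, the first assertion does not give efficiency. Under Assumption 4, with $h=\lambda_1^{1/(2\ell)}$, Lemma S1 bounds $A(\lambda_1)$ by $h$ and $\mathrm{df}_N/N$ by $(Nh)^{-1}$, up to logarithms. Their sum is never $o(N^{-1/2})$. The second assertion improves $(Nh)^{-1}$ to nearly $(Nh)^{-2\ell}$, which is enough.

**THEOREM 4.** *Suppose that Assumptions 3 and 4 hold and $m\in\mathcal H$. Let $\lambda_1\asymp N^{-a}$ and $\lambda_2\asymp N^{-b}$, where*

$$
1/2<b<\min\{a/(2\ell),\ 2\ell-a\}.
$$

*Then $P_N\{T(\hat w-1/\pi)^2\}=o_p(1)$, and*

$$
\hat\mu=P_N\left[1_G\left\{\frac{T(Y-m)}{\pi}+m\right\}\right]+o_p(N^{-1/2}),\qquad\hat\theta=\theta_N+o_p(N^{-1/2}). \tag{5}
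$$

*Moreover, $\hat L=\hat\mu+o_p(N^{-1/2})$ and $\hat U=\hat\mu+\hat\theta+o_p(N^{-1/2})$.*

The expansions in (5) are those of efficient estimators when $D$ is known (Hahn, 1998). In particular, $N^{1/2}(\hat L-\mu)$ and $N^{1/2}(\hat U-\mu-\theta)$ are jointly asymptotically normal and centred, with variances

$$
E(1_G\sigma^2/\pi)+\mathrm{var}(1_Gm),\qquad E(1_G\sigma^2/\pi)+\mathrm{var}(1_Gm+1_D).
$$

*Remark 1.* A procedure told that eligibility follows thresholds could estimate them and then trim. Problem (2) is given no such information, and Theorems 1 and 2 continue to apply when the rule has another form. Under the conditions of Theorem 4, flagging the individuals with $\hat v(X_i)>1/2$ misclassifies at most $4N\|\hat v-1_D\|_N^2=o_p(N^{1/2})$ of the sample.

*Remark 2.* Applying the method to each arm gives bounds $\hat L_1-\hat U_0$ and $\hat U_1-\hat L_0$ on the average treatment effect. Theorems 1 and 2 apply to each arm with $\omega=1$. A region of non-overlap for one arm has propensity one for the other, so Theorems 3 and 4 should be used with $\omega<1$. They then cover both arms when $\pi$ takes values in $\{0\}\cup[c,1-c]\cup\{1\}$.

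### 2·6. Tuning parameter selection

Theorem 4 requires $\ell<a<2\ell-1/2$. For the eigenvalue, neither limit can be moved.

**THEOREM 5.** *Suppose that Assumptions 3 and 4 hold with $\omega=1$ and $\theta>0$. Let $\lambda_1\asymp N^{-a}$ and $\lambda_2=o(N^{-1/2})$. Then $N^{1/2}(\hat\theta-\theta)$*

*(i) tends to $-\infty$ in probability if $0<a<\ell$;*

*(ii) is asymptotically normal with mean zero and variance $\theta(1-\theta)$ if $\ell<a<2\ell-1/2$;*

*(iii) tends to $+\infty$ in probability if $a>2\ell-1/2$.*

In case (i), the method extrapolates across a thin layer of $D$. In case (iii), it begins to mistake isolated controls for regions of non-overlap.

For the second-order Sobolev kernel, the single choice

$$
\lambda_1\asymp N^{-3},\qquad\lambda_2\asymp N^{-2/3},\qquad\Omega\asymp N^{1/3}
$$

meets the tuning conditions of Theorems 1, 2 and 4 in every dimension. If the assumptions of Theorems 2 and 4 hold with $\theta=0$, then $\hat U-\hat L=o_p(N^{-1/2})$ and $N\hat s^2\to E(\sigma^2/\pi)$ in probability. Protection against non-overlap therefore costs nothing to first order when overlap holds.

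These statements are asymptotic, and the logarithmic factors in the proofs grow with $d$. We do not study finite-sample performance or the data-driven tuning rule of Wong & Chan.

## 3. MORE GENERAL REGIONS

Some restrictions on $D$ are unavoidable, whatever the estimator. For $2\le d_0\le d$, let $\mathcal S$ contain the propensity scores with values in $\{0\}\cup[1/4,3/4]$ for which $D$ depends on the first $d_0$ coordinates and the $t$-neighbourhood of its boundary has volume at most $C_0t$ for all $t>0$.

**PROPOSITION 2.** *Let $X$ be uniform on $[0,1]^d$ and let $Y$ be constant.*

*(i) No estimator of $\theta$ is consistent for every measurable $\pi$.*

*(ii) If $C_0$ is large enough and $\gamma>1/d_0$, then every estimator $\tilde\theta$ satisfies $\liminf_N\sup_{\mathcal S}\mathrm{pr}(|\tilde\theta-\theta|>N^{-\gamma})\ge1/2$.*

Hence Assumption 2 cannot simply be dropped from Theorem 1, and root-$N$ estimation over $\mathcal S$ is impossible when $d_0\ge3$. For members of $\mathcal S$, Theorem 3 and Lemma S1 give $\hat\theta$ the rate $N^{-1/(d_0+1)}$, up to logarithms, when $\lambda_1\asymp N^{-2\ell d_0/(d_0+1)}$ and $\lambda_2=O(N^{-1/2})$. We have not closed the gap between these two exponents.

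## SUPPLEMENTARY MATERIAL

Below, $C$ denotes constants that do not depend on $N$, and $\varepsilon=Y(1)-m(X)$. The weights and $\hat v$ depend only on the $(T_i,X_i)$.

### S1·1. Proof of Proposition 1

If $\hat\theta\le0$, then (3) follows from (1) by homogeneity. Suppose that $\hat\theta>0$ and put $r=1-T\hat w$. The quadratic form

$$
\hat\theta\|u\|_N^2+\lambda_1\|u\|_{\mathcal H}^2-\{P_N(ru)\}^2
$$

is nonnegative on $\mathcal H$ and vanishes at $\hat u$. Hence $P_N(r\hat u)\ne0$, and the associated bilinear form vanishes at $(\hat u,u)$ for every $u$. Dividing by $P_N(r\hat u)$ gives the first identity in (4). The second follows on taking $u=\hat v$, since $P_N(r\hat v)=\hat\theta$. Therefore $\rho\|\hat v\|_{\mathcal H}\le(\rho\hat\theta)^{1/2}=\lambda_1^{1/2}$, which proves (3).

The first identity in (4) is the normal equation of a ridge regression, so it determines $\hat v$. Thus $\hat u$ is unique up to sign, and $\Lambda_N$ is differentiable at $\hat w$ by Danskin's theorem. The derivative of the objective in (2) with respect to $w_i$ is

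$$
2\lambda_2N^{-1}\{\hat w_i-\hat v(X_i)/\nu\},\qquad\nu=\lambda_2\|\hat v\|_N^2/\hat\theta\in(0,\lambda_2].
$$

The optimality conditions on $[\omega,\Omega]$ give the last claim. □

### S1·2. Proofs of Theorems 1 and 2

We use three elementary facts. First, suppose that $|P_N\{(1-Tw)u\}|\le x\|u\|_N+y\lambda_1^{1/2}\|u\|_{\mathcal H}$ for all $u$, with $0\le y<1$. Then

$$
\Lambda_N(w)\le\sup_{t\ge0}\{(x+yt)^2-t^2\}=x^2/(1-y^2). \tag{S1}
$$

Second, for any vector $\xi$, the ridge regression formula gives

$$
\sup\big[\{P_N(\xi u)\}^2:\|u\|_N^2+\lambda_1\|u\|_{\mathcal H}^2\le1\big]=N^{-1}\xi^{\mathrm T}M(M+N\lambda_1I)^{-1}\xi. \tag{S2}
$$

Third, for any vector $f$ and any $u$ with $\|u\|_N>0$,

$$
\{P_N(fu)\}^2/\|u\|_N^2\ge\|f\|_N^2-\|f-u\|_N^2. \tag{S3}
$$

*Proof of Theorem 1.* Fix $\delta\in(0,1)$. The weights $w=1/\max(\pi,\delta)$ are feasible for large $N$. They satisfy $1-Tw=g-\xi$, where $g=(1-\pi/\delta)_+$ and $\xi=(T-\pi)w$. Let $\zeta^2$ denote (S2) for this $\xi$. Its mean given the covariates is at most $\mathrm{df}_N/(\delta^2N)$, so $\zeta=o_p(1)$. By (S1) and optimality of $\hat w$,

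$$
\hat\theta+\lambda_2V_N(\hat w)\le\frac{(\|g\|_N+\zeta)^2}{1-\zeta^2}+\frac{\lambda_2}{\delta^2}=Eg^2+o_p(1).
$$

Letting $\delta\to0$ gives $\hat\theta+\lambda_2V_N(\hat w)\le\theta+o_p(1)$.

If $\theta=0$, testing (1) with a multiple of a fixed positive function gives $\hat\theta\ge-C\lambda_1$. Hence $\hat\theta\to0$ and $\|\hat v\|_N\to0$.

Suppose that $\theta>0$. The indicator of an open set is an increasing limit of continuous functions. By Assumptions 1 and 2, there are therefore $v\in\mathcal H$, arbitrarily close to $1_D$ in mean square, with $v\le0$ almost surely on $G$. For such $v$, positivity of the weights gives $P_N\{(1-T\hat w)v\}\ge P_Nv$. Consequently

$$
\hat\theta\ge(Ev)^2/Ev^2-o_p(1),
$$

and so $\hat\theta\to\theta$. By Proposition 1,

$$
\|\hat v-v\|_N^2\le\hat\theta_+-2P_Nv+2\lambda_1^{1/2}\|v\|_{\mathcal H}+\|v\|_N^2=\theta-2Ev+Ev^2+o_p(1).
$$

The constant on the right can be made arbitrarily small, so $\|\hat v-1_D\|_N\to0$.

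In both cases, (3) now gives $P_N(T\hat wf)\to E(1_Gf)$ for $f\in\mathcal H$. Taking $f\ge1$ shows that $P_N(T\hat w)=O_p(1)$, so the convergence extends to $f=m$ by uniform approximation. We have also shown that $\lambda_2V_N(\hat w)=o_p(1)$. The conditional variance of $P_N(T\hat w\varepsilon)$ is therefore at most $CV_N(\hat w)/N=o_p(1)$. Thus $\hat\mu\to\mu$, and the limits of $\hat L$ and $\hat U$ follow. □

*Proof of Theorem 2.* With probability tending to one uniformly over $\mathcal P$, at least $cN/2$ individuals are treated. Condition on any such values of the $(T_i,X_i)$. Then

$$
\kappa^2\le\max_ip_i\le C\Omega^2/N\to0,\qquad s^2=N^{-1}P_N(T\hat w^2\sigma^2)\ge(CN)^{-1}.
$$

By (3), $\hat\mu-P_N\{(1-\hat v)m\}$ differs from $P_N(T\hat w\varepsilon)$ by at most $B\lambda_1^{1/2}=o(s)$. By the Berry–Esseen theorem, the distribution function of $P_N(T\hat w\varepsilon)/s$ is within $C(\max_ip_i)^{1/2}$ of the standard normal one.

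Let $Z=\|\sum_ip_i\varepsilon_iK(X_i,\cdot)\|_{\mathcal H}$, so that $EZ^2\le C\kappa^2$. Comparing $\hat m$ with $m$ in its defining problem gives

$$
\sum_ip_i\{\hat m(X_i)-m(X_i)\}^2\le2Z(\|\hat m\|_{\mathcal H}+B)+\kappa B^2-\kappa\|\hat m\|_{\mathcal H}^2\le Z^2/\kappa+2ZB+\kappa B^2=O_p(\kappa).
$$

Also $\sum_ip_i\{\varepsilon_i^2-\sigma^2(X_i)\}=O_p(\kappa)$ and $\sum_ip_i\sigma^2(X_i)\ge c$. Hence $\hat s/s\to1$ in probability, uniformly over $\mathcal P$. Coverage follows because $-P_N\hat v_-\le P_N(\hat vm)\le P_N\hat v_+$. □

### S1·3. Approximation and sampling lemmas

The tensor-product Sobolev norm is equivalent to $(\sum_\alpha\|\partial^\alpha u\|_2^2)^{1/2}$, with $\alpha\in\{0,\ldots,\ell\}^d$ and Lebesgue norms. It satisfies the standard inequalities

$$
\|u\|_\infty\le C\|u\|_{\mathcal H},\qquad\|uv\|_{\mathcal H}\le C\|u\|_{\mathcal H}\|v\|_{\mathcal H}. \tag{S4}
$$

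The second follows from Leibniz's rule. In each coordinate, one factor is differentiated fewer than $\ell$ times, and the univariate Sobolev inequality bounds its supremum over that coordinate.

We use the usual hyperbolic cross decomposition (Dũng et al., 2018). Fix a box $Q$. On each of its sides, let $\Gamma_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $\ell$ on $2^j$ equal intervals, with $\Gamma_{-1}=0$. By Taylor's theorem, $\Gamma_j-\Gamma_{j-1}$ has norm at most $C2^{-\ell j}$ from the Sobolev space to $L^2$.

For a multi-index $k$ with sum $|k|$, put $\Pi_k=\bigotimes_i(\Gamma_{k_i}-\Gamma_{k_i-1})$. This is an orthogonal projection whose range consists of piecewise polynomials of bounded degree on $2^{|k|}$ congruent cells. Therefore, for $q\ge2$ and $f$ in that range,

$$
\|\Pi_ku\|_2\le C2^{-\ell|k|}\|u\|_{\mathcal H},\qquad\|f\|_\infty\le C2^{|k|/q}\|f\|_q. \tag{S5}
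$$

It follows that $u=\sum_k\Pi_ku$ uniformly on $Q$. It also follows that the kernel of $\Pi_k$ satisfies $|\Pi_k(x,y)|\le C2^{|k|}$ and $\int_Q\Pi_k(x,y)^2\,dx\le C2^{|k|}$.

**LEMMA S1.** *Under Assumption 1, $\mathrm{df}_N=o_p(N)$ if $\liminf N\lambda_1>0$. For the Sobolev space, with $h=\lambda_1^{1/(2\ell)}\le1/2$:*

*(i) $\mathrm{df}_N\le Ch^{-1}|\log h|^{2d}$ for every sample;*

*(ii) $A(\lambda_1)\le Ch|\log h|^{2d}$ under Assumption 4;*

*(iii) $A(\lambda_1)\le Ch^{1/d_0}$ if $\pi\in\mathcal S$ and the density of $X$ is bounded.*

*Proof.* The eigenvalues of $M/N$ are the squared singular values of the evaluation map $S:\mathcal H\to(\mathbb R^N,\|\cdot\|_N)$. For any operator $S'$ of finite rank,

$$
\mathrm{df}_N\le\mathrm{rank}(S')+\lambda_1^{-1}\|S-S'\|_{\mathrm{HS}}^2 .
$$

Let $S'$ be $S$ composed with the projection onto the first $n$ elements of an orthonormal basis $(\phi_j)$ of $\mathcal H$. The squared Hilbert–Schmidt norm has mean $\sum_{j>n}E\phi_j(X)^2$. This tends to zero as $n\to\infty$ because $EK(X,X)<\infty$, which proves the first claim.

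For (i), choose $n$ with $2^n\asymp h^{-1}$ and take $S'=S\sum_{|k|\le n}\Pi_k$ on the whole cube. Its rank is at most $Cn^d2^n$. By (S5), each coordinate functional of $S-S'$ has norm at most $Cn^d2^{-(\ell-1/2)n}$, which also bounds the Hilbert–Schmidt norm.

For (ii), take smooth cut-offs that vanish outside an open interval and equal one except within $C2^{-j}$ of its ends. Differencing them writes the indicator of the interval as $\sum_{j\ge0}\psi_j$, where $\|\psi_j\|_2\le C2^{-j/2}$ and the Sobolev norm of $\psi_j$ is at most $C2^{(\ell-1/2)j}$. For a cell $Q$ of $D$, put $v=\sum_{|k|\le n}\bigotimes_i\psi_{k_i}$. Then $v$ vanishes outside $Q$, and

$$
\|v-1_Q\|_2\le Cn^d2^{-n/2},\qquad\|v\|_{\mathcal H}\le Cn^d2^{(\ell-1/2)n}.
$$

Sum over the cells of $D$.

For (iii), mollify the indicator of $\{x:\mathrm{dist}(x,G)>t\}$ at radius $t$ in the first $d_0$ coordinates. The result vanishes on $G$, has squared error at most $Ct$, and has squared norm at most $Ct^{1-2\ell d_0}$. Take $t=h^{1/d_0}$. □

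The next lemma is an $L^1$ sampling inequality. The use of contraction for such inequalities goes back to Talagrand (1990). We use the contraction principle in the following form (Ledoux & Talagrand, 1991, Theorem 4.12). If the $e_i$ are independent random signs and the $f_i$ are 1-Lipschitz with $f_i(0)=0$, then $E\sup_t|\sum_ie_if_i(t_i)|\le2E\sup_t|\sum_ie_it_i|$ over any bounded set of vectors $t$.

**LEMMA S2.** *Let the density of $X$ be bounded, let $Q$ be a box, let $\varphi(T,X)$ be bounded, and let $\beta<\ell$. Uniformly over $u\in\mathcal H$,*

$$
|(P_N-E)(\varphi1_Qu_+)|\le o_p(1)\left(\int_Q|u|+N^{-\beta}\|u\|_{\mathcal H}\right).
$$

*Proof.* By homogeneity, symmetrization and contraction, it suffices to prove that $E\sup|P_N(e1_Qu)|\to0$. The supremum is over $\int_Q|u|\le1$ and $\|u\|_{\mathcal H}\le N^\beta$.

Put $Z_k(y)=N^{-1}\sum_ie_i1_Q(X_i)\Pi_k(X_i,y)$, which lies in the range of $\Pi_k$. Then

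$$
|P_N(e1_Q\Pi_ku)|=\left|\int_QZ_ku\right|=\left|\int_QZ_k\Pi_ku\right|\le\min\big(\|Z_k\|_\infty,\ CN^\beta2^{-\ell|k|}\|Z_k\|_2\big).
$$

The kernel bounds give $E\|Z_k\|_2\le C(2^{|k|}/N)^{1/2}$. When $2^{|k|}\le N$, Rosenthal's inequality gives

$$
E|Z_k(y)|^q\le C_q\{(2^{|k|}/N)^{q/2}+(2^{|k|}/N)^{q-1}\}\le2C_q(2^{|k|}/N)^{q/2}.
$$

Hence $E\|Z_k\|_\infty\le CN^{1/q}(2^{|k|}/N)^{1/2}$ by (S5).

Fix $\gamma\in(0,1)$. Use the first term in the minimum when $2^{|k|}\le N^\gamma$, and the second otherwise. Summing over $k$ bounds the expected supremum by

$$
C(\log N)^d\big\{N^{1/q-(1-\gamma)/2}+N^{\beta-1/2-\gamma(\ell-1/2)}\big\}.
$$

Both exponents are negative if we first take $\gamma$ close to one and then take $q$ large. □

For the rest of the proofs, put $w^*=1/\pi$ on $G$ and $w^*=0$ on $D$, and let $\xi=Tw^*-1_G$.

**LEMMA S3.** *Suppose that Assumptions 3 and 4 hold and $\beta<\ell$. There is $\eta=o_p(1)$ such that, with probability tending to one,*

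$$
|P_N(\xi u_+)|\le\eta P_N(T|u|)+N^{-\beta}\|u\|_{\mathcal H}\qquad(u\in\mathcal H), \tag{S6}
$$

*and there are feasible weights $w^\circ$ with $\max_{i:T_i=1}|w_i^\circ-w_i^*|\le2\eta$ and*

$$
|P_N\{(Tw^\circ-1_G)u\}|\le2N^{-\beta}\|u\|_{\mathcal H}\qquad(u\in\mathcal H). \tag{S7}
$$

*Proof.* Apply Lemma S2 to $\pm u$ on the cells of $G$, with $\varphi=T$. Since $E(T|u|)\ge C^{-1}\int_G|u|$, we obtain

$$
\int_G|u|\le CP_N(T|u|)+N^{-\beta}\|u\|_{\mathcal H}
$$

for all $u$, with probability tending to one. A second application, with $\varphi=\xi$, gives (S6), because $E(\xi\mid X)=0$.

Now use (S6) for $\pm u$. The minimax theorem for a bilinear function on compact convex subsets of $\mathbb R^N$ gives

$$
\min_{|f_i|\le2\eta}\ \max_{\|u\|_{\mathcal H}\le1}P_N\{(\xi+Tf)u\}=\max_{\|u\|_{\mathcal H}\le1}\{P_N(\xi u)-2\eta P_N(T|u|)\}\le2N^{-\beta}.
$$

Take $w^\circ=w^*+f$ at the minimizer. Assumption 3 gives $\omega+c\le w^*\le1/c$ on $G$, so $w^\circ$ is feasible with probability tending to one. □

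### S1·4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Put $\|u\|_G^2=P_N(1_Gu^2)+\lambda_1\|u\|_{\mathcal H}^2$. Both assertions will follow from

$$
|P_N(\xi u_+)|\le\eta P_N(T|u|)+\zeta\|u\|_G\qquad(u\in\mathcal H), \tag{S8}
$$

with $\eta=o_p(1)$ and $\zeta^2=O_p(\Delta_N)$. For the second assertion, (S6) gives this with $\zeta^2=N^{-2\beta}/\lambda_1$.

For the first, take $\eta=0$ and $\zeta=\sup_{\|u\|_G\le1}|P_N(\xi u_+)|$. Condition on the covariates, symmetrize and contract, and apply (S2) to the submatrix of $M$ indexed by $G$. Eigenvalue interlacing bounds the resulting trace by $\mathrm{df}_N$. Thus $E(\zeta\mid X_1,\ldots,X_N)\le C(\mathrm{df}_N/N)^{1/2}$.

*Step 1: reduction to $\hat\theta>0$.* Let $v_0$ attain $A(\lambda_1)$. It vanishes at every observation in $G$, so $P_N\{(1-T\hat w)v_0\}=P_N(1_Dv_0)$. If $\theta>0$, then $\|v_0\|_N^2\to\theta$, and (S3) gives

$$
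\hat\theta\ge\theta_N-\|v_0-1_D\|_N^2-\lambda_1\|v_0\|_{\mathcal H}^2/\|v_0\|_N^2=\theta_N-O_p\{A(\lambda_1)\}. \tag{S9}
$$

If $\theta=0$, then $v_0=0$, and $u=1$ in (1) gives $\hat\theta\ge-\lambda_1$. In that case the conclusion is immediate on the event $\hat\theta\le0$.

We may therefore assume that $\hat\theta>0$. Comparison with $w=1$ gives $\hat\theta\le1+\lambda_2$, so $\rho\ge\lambda_1/2$ for large $N$. Define

$$
R=\|\hat v-1_D\|_N^2+\rho\|\hat v\|_{\mathcal H}^2,\qquad R_0=\|v_0-1_D\|_N^2+\rho\|v_0\|_{\mathcal H}^2 .
$$

Then $\|\hat v\|_G^2\le2R$. Also $R_0=O_p\{A(\lambda_1)\}$, by (S9) when $\theta>0$ and trivially otherwise.

*Step 2: a basic inequality.* Equation (4) can be written as

$$
P_N\{(\hat v-1_D)u\}+\rho\langle\hat v,u\rangle_{\mathcal H}+P_N[\{T(\hat w-w^*)+\xi\}u]=0. \tag{S10}
$$

Take $u=\hat v-v_0$. Since $v_0$ does not contribute to the last term, the Cauchy–Schwarz inequality gives

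$$
R+P_N\{T(\hat w-w^*)\hat v\}+P_N(\xi\hat v)\le(RR_0)^{1/2}\le(R+R_0)/2. \tag{S11}
$$

For a treated individual, Proposition 1 says that $\hat w_i$ is the projection of $t=\hat v(X_i)/\nu$ onto $[\omega,\Omega]$. If $t\le0$, then $\hat w_i-w_i^*\le-c$. If $t\ge1+1/c$ and $N$ is large, then $\hat w_i-w_i^*\ge1$. For the remaining $t$, both $t$ and $\hat w_i-w_i^*$ are bounded. Since $\nu\le\lambda_2$, in all cases

$$
(\hat w_i-w_i^*)\hat v(X_i)\ge c|\hat v(X_i)|-C\lambda_2 .
$$

By (S8) applied to $\pm\hat v$, both $|P_N(\xi\hat v)|$ and $|P_N(\xi|\hat v|)|$ are at most

$$
2\eta P_N(T|\hat v|)+2\zeta(2R)^{1/2}\le2\eta P_N(T|\hat v|)+R/4+8\zeta^2 .
$$

Substitution in (S11) yields

$$
R/4+(c-2\eta)P_N(T|\hat v|)\le R_0/2+C\lambda_2+8\zeta^2=O_p(\Delta_N).
$$

Hence $R=O_p(\Delta_N)$ and

$$
P_N(1_G|\hat v|)=P_N(Tw^*|\hat v|)-P_N(\xi|\hat v|)=O_p(\Delta_N). \tag{S12}
$$

*Step 3: the error on $D$.* Take $u=v_0g$ in (S10), which is allowed by (S4). The last term vanishes, and we obtain

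$$
P_N\{1_D(\hat v-1)g\}=P_N\{(\hat v-1_D)(1_D-v_0)g\}-\rho\langle\hat v,v_0g\rangle_{\mathcal H}.
$$

By (S4), its absolute value is at most $C\|g\|_{\mathcal H}(RR_0)^{1/2}=O_p(\Delta_N)$. Together with (S12), this bounds $P_N\{(\hat v-1_D)g\}$.

Since $t_-\le(1-t)^2$, we have $P_N\hat v_-\le P_N(1_G|\hat v|)+R$. Finally, (4) gives $\hat\theta-\theta_N=R+2P_N\{1_D(\hat v-1)\}=O_p(\Delta_N)$. □

*Proof of Theorem 4.* Choose $\beta<\ell$ with $2\beta-a>b$. By Lemma S1, each of $A(\lambda_1)$, $\lambda_1$ and $N^{-2\beta}/\lambda_1$ is $o(\lambda_2)$. Thus $\Delta_N=o(N^{-1/2})$ in the second part of Theorem 3, which proves the claims about $\hat\theta$, $\hat L$ and $\hat U$. Since $a>\ell\ge1$, inequality (3) also gives

$$
P_N(T\hat wg)=P_N(1_Gg)+o_p(N^{-1/2})\qquad(g\in\mathcal H). \tag{S13}
$$

By (S7) and (S1),

$$
\Lambda_N(w^\circ)\le\theta_N/(1-4N^{-2\beta}/\lambda_1)=\theta_N+o(\lambda_2).
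$$

Step 1 above gives $\hat\theta\ge\theta_N-o_p(\lambda_2)$. Comparing $\hat w$ with $w^\circ$ in (2), we find that

$$
V_N(\hat w)\le V_N(w^\circ)+o_p(1)=V_N(w^*)+o_p(1).
$$

By (S13) and the law of large numbers, $P_N\{T(\hat w-w^*)g\}=o_p(1)$ for $g\in\mathcal H$. This extends to $g=w^*$, because $\mathcal H$ is dense in $L^2$ and $V_N(\hat w)=O_p(1)$. Therefore

$$
P_N\{T(\hat w-w^*)^2\}=V_N(\hat w)-V_N(w^*)-2P_N\{T(\hat w-w^*)w^*\}\le o_p(1).
$$

Computing a conditional variance gives $P_N\{T(\hat w-w^*)\varepsilon\}=o_p(N^{-1/2})$. Combining this with (S13) for $g=m$ proves (5). □

### S1·5. Proof of Theorem 5

Part (ii) follows from Theorem 3 and Lemma S1, with $\beta$ close to $\ell$. In the other parts we may replace $\theta$ by $\theta_N$.

For (i), choose $\beta\in(a,\ell)$, so that $N^{-\beta}=o(\lambda_1)$. Given $\|u\|_N=1$, put $x=P_N(1_Du)$ and $v=xu$. Then $|x|\le1\le C\|u\|_{\mathcal H}$ and $x^2=\theta_N-\|v-1_D\|_N^2$. By (S7), the squared imbalance of $w^\circ$ at $u$ is at most $x^2+CN^{-\beta}\|u\|_{\mathcal H}^2$. Hence, with probability tending to one,

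$$
\hat\theta\le\Lambda_N(w^\circ)+C\lambda_2\le\theta_N-\tfrac12\inf_{v\in\mathcal H}\big(\|v-1_D\|_N^2+\lambda_1\|v\|_{\mathcal H}^2\big)+C\lambda_2. \tag{S14}
$$

Apply Lemma S2 with $\varphi=1$ to $v^2$ on the cells of $G$, and to $(1-v)^2$ on those of $D$. By (S4), uniformly in $v$,

$$
\|v-1_D\|_2^2\le C\|v-1_D\|_N^2+CN^{-\beta}(1+\|v\|_{\mathcal H}^2).
$$

Some cell of $D$ shares a face with a cell of $G$. The minimum of $\int_{-1}^1[(f-1_{(0,1]})^2+\{f^{(\ell)}\}^2]$ over the Sobolev space is attained, and is therefore positive. Rescale by $h=\lambda_1^{1/(2\ell)}$ on each line perpendicular to the face, and integrate over the face. This gives

$$
\|v-1_D\|_2^2+\lambda_1\|v\|_{\mathcal H}^2\ge h/C .
$$

The infimum in (S14) is thus at least a positive multiple of $h$. Since $N^{1/2}h\to\infty$, part (i) follows.

For (iii), let $J$ index the controls in $G$ whose first coordinate is more than $\delta/N$ from that of every other observation. The expected fraction of observations failing this separation is at most $C\delta$. Put $c_1=\mathrm{pr}(T=0,X\in G)/2>0$. By taking $\delta$ small, we can make the lower limit of $\mathrm{pr}(|J|\ge c_1N)$ arbitrarily close to one.

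Take a smooth $\chi$ supported in $(-1/2,1/2)$ with $\chi(0)=1$, and put

$$
u_0(x)=\sum_{i\in J}\chi\{N(x_1-X_{i1})/\delta\}.
$$

On the sample $u_0=1_J$, and the supports are disjoint, so $\|u_0\|_{\mathcal H}^2\le C_\delta N^{2\ell}$.

For $0<t\le1$, the function $u=v_0+tu_0$ satisfies $P_N\{(1-T\hat w)u\}=P_N\{(1_D+1_J)u\}$ and $\|u\|_N\ge\|v_0\|_N$. On the event $|J|\ge c_1N$, inequality (S3) gives

$$
\hat\theta\ge\theta_N+c_1t-O_p\{A(\lambda_1)+t^2N^{2\ell-a}\}.
$$

Here $A(\lambda_1)=o(N^{-1/2})$, because $a>\ell$. Taking $t=N^{-\gamma}$ with $(2\ell-a)_+<\gamma<1/2$ proves (iii). □

### S1·6. Proof of Proposition 2

Part (i) uses a category argument in the spirit of Le Cam & Schwartz (1960). The functions $0\le\pi\le1/2$ form a compact metrizable space in the weak $L^2$ topology. Truncate the estimator to $[0,1]$. For each $N$ its mean is continuous in $\pi$, because tensor products of bounded weakly convergent sequences converge weakly. Consistency would make $\theta$ a pointwise limit of continuous functions, so by Baire's theorem its continuity points would be dense.

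However, every such $\pi$ is a weak limit of positive functions, for which $\theta=0$. It is also a weak limit of functions with values in $\{0,1/2\}$, along which $\theta\to1-2\int\pi$. The only possible continuity point is $\pi=1/2$, which is a contradiction.

Part (ii) uses moment matching, as in Lepski et al. (1999). Fix $\gamma'\in(1/d_0,\gamma)$ and put $t=1/\lceil N^{\gamma'}\rceil$. Divide the slab $1/2\le x_1<1/2+t$ into $t^{1-d_0}$ cells of side $t$ in the first $d_0$ coordinates. Set $\pi=0$ to the left of the slab and $\pi=1/2$ to its right. On the cells, let $\pi$ take independent constant values drawn from $F_0$ or from $F_1$, defined as follows.

Let $F_0$ be uniform on $[1/4,3/4]$. Let $\phi$ be the polynomial of degree at most $n$ such that $\int f\phi\,dF_0=f(0)$ for all polynomials $f$ of degree at most $n$. For small $c_1>0$, the measure $F_1=(1-c_1\phi)F_0+c_1\delta_0$ is a probability distribution with the same first $n$ moments as $F_0$. The cell faces have bounded total area, so all the resulting propensity scores belong to $\mathcal S$ when $C_0$ is large.

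Given the covariates, the two mixture distributions of the treatments coincide unless some cell contains more than $n$ observations. That event has probability at most $t^{1-d_0}(Nt^{d_0})^{n+1}$, which tends to zero for a large fixed $n$. The mixtures are therefore asymptotically indistinguishable. Under the first, $\theta=1/2$, while under the second, $\theta=1/2+c_1t\{1+o_p(1)\}$. Since $N^\gamma t\to\infty$, the result follows. □
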